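# A Local-to-Global Principle for $\ell^p$ Sparsity Optimization with Finitely Smoothing Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares problems with an $\ell^p$ penalty, $0\le p<1$, are considered for point sources located on a quasi-uniform mesh or in a continuum in $\mathbb R^d$. The forward operator is assumed to be smoothing of finite order $s>d/2$, in the sense of a Sobolev lower bound and a local estimate for its Gram kernel. For large $r$ it is proved that a point which cannot be improved by changing $r$ coordinates is globally optimal up to a factor $1+Cr^{-\alpha}$. The constants $C,\alpha>0$ do not depend on the data, the regularization parameter or the mesh size, and no separation of the sources is required. On finite meshes this gives an approximation scheme with polynomially many real operations. For deconvolution with a positive continuous symbol that decays faster than every power, the principle is shown to fail for every $p$ and $r$.

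**Keywords** $\ell^p$ optimization, sparsity, block optimality, global minimization, deconvolution, mesh independence.

## 1 Introduction

We study the problem

$$\min_{x\in\ell^0(X)} J(x)=\frac12\|Ax-b\|^2+\beta|x|_p^p,\qquad 0\le p<1,\quad \beta>0. \tag{1.1}$$

Here $X\subset\mathbb R^d$ is a set of admissible source locations and $\ell^0(X)$ is the space of finitely supported real families $x=(x_t)_{t\in X}$. Further $Ax=\sum_t x_tA_t$, where the columns $A_t$ and the datum $b$ lie in a real Hilbert space. We write $|x|_p^p=\sum_t|x_t|^p$ with $0^0=0$, so that for $p=0$ the penalty is the number $|x|_0$ of nonzero entries.

Ito and Kunisch [IK] derive a complementarity system for (1.1) from the fact that a minimizer cannot be improved in any single coordinate. For $p=0$ they solve it by an active set method, which they analyze when $A^*A$ is diagonally dominant or an M-operator. Their system is a necessary condition, and one would like to know what conditions of this kind imply about the global minimum. The question is most pressing for inverse problems. There neighboring columns become parallel as the mesh is refined, so that both structural assumptions fail, as do uniform restricted eigenvalue bounds.

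We answer it for the natural extension of their condition. Call $x$ an *$r$-block minimizer* if

$$J(x)\le J(x+\zeta)\quad\text{whenever } |\zeta|_0\le r. \tag{1.2}$$

The system of [IK] comes from $r=1$. Suppose that $X$ is quasi-uniform and that $A$ is smoothing of finite order $s>d/2$, as specified in (H1)–(H3) below. We prove that for $r\ge r_0$ every $r$-block minimizer satisfies

$$J(x)\le(1+Cr^{-\alpha})\inf J,$$

uniformly in $b$, $\beta$ and the mesh size. We also prove that for deconvolution with a positive, continuous, rapidly decreasing symbol, such as that of the heat kernel, no fixed $r$ gives any mesh-independent factor. Thus the familiar distinction between mildly and severely ill-posed problems also governs the quality of local solutions of (1.1).

We comment on related work. For general $A$ problem (1.1) is strongly NP-hard [CGWY], and sparse regression is hard to approximate [FKT]. Coordinate, swap and block conditions are studied in [BE, HM, YSZ], and (1.2) is the block stationarity of [YSZ]. General guarantees for greedy and thresholding methods depend on a restricted condition number [AS], and there is complexity-theoretic evidence that they must [LMW]. Mesh-independent recovery theorems for signed spikes usually assume separation [CF, FL]. An exception is [CKPS], which treats Fourier measurements with a constant-factor loss in the error and a larger output model. For $p=0$, exact algorithms or approximation schemes are known for M-matrices and for banded or graph-structured matrices, under sign, conditioning or margin assumptions [AG, GHL, BFGK]. The Gram matrices considered here are dense, and even their $2\times2$ principal submatrices can be arbitrarily ill-conditioned.

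The idea of analyzing local search by cutting the difference of two solutions into small pieces comes from geometric optimization [MR, CKM], and our choice of cuts follows the ball carving of [BH]. The difficulty here is that $\|Az\|$ may be small only through cancellation between many entries of $z$, at many scales. Restricting $z$ to regions destroys this cancellation. We restore it by auxiliary sources, whose total penalty must be negligible. For $p>0$ this requires control of their amplitudes, which we obtain from a Calderón–Zygmund stopping time at the scale where misfit and penalty balance. We also use point measures with vanishing moments as in [HaM], almost diagonal estimates as in [FJ], and the self-improvement argument of Gehring [G].

Section 2 states the main theorem and reduces it to a splitting theorem, which is proved in Sections 3 and 4. Section 5 contains the algorithm. In Section 6 we verify the assumptions in examples and treat the severely ill-posed case.

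## 2 Block Optimality and Global Optimality

### 2.1 Assumptions

Fix $s>d/2$, $\kappa\ge1$ and an integer $q>2s+2$, and put $\gamma=2s-d>0$. On $\mathbb R^d$ we use the maximum norm, with closed balls $B(t,\rho)$. Let $\Pi$ be the space of polynomials of degree less than $q$. We identify $z\in\ell^0(X)$ with the measure $\sum z_t\delta_t$ and write $\langle z,f\rangle=\sum z_tf(t)$. The Gram kernel is $K(t,t')=(A_t,A_{t'})$.

**(H1)** There is $h\ge0$ such that distinct points of $X$ have distance at least $h$, and

$$\sup_{B(t,\rho)}|f|\le\kappa\sup_{X\cap B(t,\rho)}|f|\qquad\text{for } f\in\Pi,\ t\in X,\ \kappa h<\rho\le1 .$$

**(H2)** $\|z\|_{H^{-s}(\mathbb R^d)}\le\kappa\|Az\|$ for all $z\in\ell^0(X)$.

**(H3)** For $t,t'\in X$ we have $|K(t,t')|\le\kappa(1+|t-t'|)^{-d-2}$, and for each $0<\rho\le1$ there is $f\in\Pi$ with

$$|K(\cdot,t')-f|\le\kappa\rho^\gamma(1+|t-t'|/\rho)^{-d-2}\quad\text{on } X\cap B(t,\rho).$$

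The value $h=0$ allows a continuum of locations. Assumptions (H1)–(H3) are in force in Sections 2–5. There all constants, including those implied by $\lesssim$, depend only on $d,s,q,\kappa,p$.

### 2.2 The main result

Let

$$\Phi(z)=\frac12\|Az\|^2+\beta|z|_p^p .$$

The first lemma holds for every $A$. The scalar inequality in its proof is of Hornich–Hlawka type, see [R].

**Lemma 2.1.** *If $z=\sum_{j=1}^m\zeta_j$, then for every $x$*

$$\sum_j\big(J(x+\zeta_j)-J(x)\big)\le J(x+z)-J(x)+\sum_j\Phi(\zeta_j)-\Phi(z). \tag{2.1}$$

*Proof.* We claim that $a_1+a_2+a_3+a_4=0$ implies

$$|a_1+a_2|^p+|a_1+a_3|^p+|a_2+a_3|^p\le\sum_{i=1}^4|a_i|^p. \tag{2.2}$$

The case $p=0$ follows by a limit, so let $p>0$. The inequality is invariant under permutations and a common change of sign. If $a_1,a_2,a_3\ge0$, the right side minus the left side is a third difference of $a\mapsto a^p$, whose third derivative is positive. In the remaining case we may assume that $a_1,a_2>0>a_3,a_4$ and that $a_2$ has the smallest modulus. Then $(a_1+a_2)^p\le a_1^p+a_2^p$, $|a_2+a_3|\le|a_3|$ and $|a_1+a_3|=|a_2+a_4|\le|a_4|$.

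By (2.2) the functions $g_t(a)=|a|^p+|x_t|^p-|x_t+a|^p$ are subadditive. Since

$$J(x+\zeta)-J(x)-\Phi(\zeta)=(Ax-b,A\zeta)-\beta\sum_tg_t(\zeta_t),$$

inequality (2.1) follows. □

It therefore suffices to split vectors into sparse pieces on which $\Phi$ is almost additive.

**Theorem 2.1.** *Assume (H1)–(H3) and $0\le p<1$. There are $C_0,\alpha,r_0>0$ such that, for $r\ge r_0$ and $\beta>0$, every $z\in\ell^0(X)$ is a sum $z=\sum_{j=1}^m\zeta_j$ with $\zeta_j\in\ell^0(X)$ and*

$$|\zeta_j|_0\le r,\qquad\sum_j\Phi(\zeta_j)\le(1+C_0r^{-\alpha})\Phi(z).$$

*If $X$ has $N<\infty$ points, one can take $m\le C_0rN^2$.*

We enlarge $r_0$ so that $C_0r_0^{-\alpha}\le1/4$.

**Theorem 2.2.** *Assume (H1)–(H3), $0\le p<1$ and $r\ge r_0$. For all $b$ and $\beta>0$, every $r$-block minimizer $x$ satisfies*

$$J(x)\le J(y)+C_0r^{-\alpha}\,\Phi(y-x)\quad\text{for all } y\in\ell^0(X), \tag{2.3}$$

*and consequently*

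$$J(x)\le(1+8C_0r^{-\alpha})\inf J. \tag{2.4}$$

*Proof.* Apply Theorem 2.1 to $z=y-x$. The left side of (2.1) is nonnegative, which gives (2.3). Since $\Phi(y-x)\le2J(x)+2J(y)$, we obtain (2.4). □

**Remark 2.1.** If $\|Ax^\dagger-b\|\le\delta$, then (2.4) and (H2) give $\|x-x^\dagger\|_{H^{-s}}^2\lesssim\delta^2+\beta|x^\dagger|_p^p$ for every such $x$, however close together the sources of $x^\dagger$ are.

## 3 Multilevel Decomposition

### 3.1 Coarsening operators

Let $\rho_\ell=2^{-\ell}$. Fix $0\le\varphi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. A *node* of level $\ell\ge0$ is a pair $I=(\ell,k)$ with $k\in\mathbb Z^d$. Put $\rho_I=\rho_\ell$, $\varphi_I(t)=\varphi(2^\ell t-k)$ and $Q_I=\rho_\ell(k+(-1,1)^d)$.

A *test function* for $I$ is an $f\in C_c^\infty(Q_I)$ whose derivatives of order $j$ are bounded by $\rho_\ell^{-j}$ for $0\le j\le q$. Let $[z]_I$ be the supremum of $|\langle z,f\rangle|$ over these functions.

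**Lemma 3.1.** *There are linear maps $P_\ell$ on $\ell^0(X)$, equal to the identity if $\rho_\ell\le\kappa h$, with the following properties.*

*(a) $P_\ell z-z$ annihilates $\Pi$.*

*(b) If $\operatorname{supp}z$ has diameter at most $2\rho_\ell$, then $|P_\ell z|_0\lesssim1$, $|P_\ell z|_1\lesssim|z|_1$, and $P_\ell z$ is supported within distance $3\rho_\ell$ of $\operatorname{supp}z$.*

*(c) If $f$ is a test function for a node $I$ of level $\ell$ or $\ell+1$, then $|P_\ell(fz)|_1\lesssim[z]_I$ for all $z$.*

*Proof.* If $\rho_\ell\le\kappa h$, the points of $X$ are $\rho_\ell/\kappa$-separated. This gives (b), and (c) follows by multiplying $f$ by bump functions that isolate single points.

Otherwise, for each node $I'$ of level $\ell$ with $X\cap Q_{I'}\ne\emptyset$, take a ball $B$ of radius $\rho_\ell$ centered in $X\cap Q_{I'}$. Choose a set $T_{I'}$ of $\dim\Pi$ points in $X\cap B$ whose Vandermonde determinant has modulus at least half the supremum. This supremum is positive by (H1). By Cramer's rule the Lagrange polynomials $L_{I',t}$, $t\in T_{I'}$, are bounded by $2$ on $X\cap B$, hence by $2\kappa$ on $B$. Their derivatives of order $j$ are therefore $\lesssim\rho_\ell^{-j}$ on $Q_{I'}$. Set

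$$P_\ell z=\sum_{I'}\sum_{t\in T_{I'}}\langle z,\varphi_{I'}L_{I',t}\rangle\,\delta_t .$$

Polynomial reproduction gives (a). In (b) and (c) only boundedly many $I'$ contribute, and the functions $f\varphi_{I'}L_{I',t}$ are bounded multiples of test functions for $I$. □

**Lemma 3.2.** *For all $z\in\ell^0(X)$ we have $\sum_I\rho_I^\gamma[z]_I^2\lesssim\|Az\|^2$.*

*Proof.* Take test functions $f_I$ and finitely many numbers $\lambda_I$. Let $\lambda^\ell$ collect those of level $\ell$, and let $g_\ell$ be the sum of $\lambda_I\rho_\ell^{\gamma/2}f_I$ over this level. Bounded overlap gives $\|g_\ell\|_{H^j}\lesssim2^{\ell(j-s)}|\lambda^\ell|_2$ for $j=0$ and $j=q$, and by interpolation for all $j\in[0,q]$. Taking $j=s\pm\frac12$ we find

$$|(g_\ell,g_k)_{H^s}|\lesssim2^{-|\ell-k|/2}|\lambda^\ell|_2|\lambda^k|_2 .$$

Thus $\|\sum g_\ell\|_{H^s}\lesssim|\lambda|_2$. The claim follows by duality and (H2). □

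### 3.2 The stopping time

At level $\ell$, misfit and penalty balance at the amplitude $a_\ell$ defined by

$$\rho_\ell^\gamma a_\ell^2=\beta a_\ell^p=:w_\ell .$$

Thus $a_\ell=a_02^{\ell\gamma/(2-p)}$ and $w_\ell=w_0\rho_\ell^{-\gamma'}$, where

$$w_0=\beta^{2/(2-p)},\qquad\gamma'=\frac{\gamma p}{2-p}<\gamma .$$

We shall repeatedly use that

$$\rho_\ell^\gamma c^2\le\beta c^p\ \text{ for } 0\le c\le a_\ell,\qquad\beta c^p\le\rho_\ell^\gamma c^2\ \text{ for } c\ge a_\ell. \tag{3.1}$$

Fix $z\ne0$. A half-open dyadic cube $S$ of side $\rho_\ell$, $\ell\ge0$, is *heavy* if $|z1_S|_1>a_\ell$. There are finitely many heavy cubes. We define the *leaves* as follows.

- If $p>0$, they are the maximal non-heavy cubes that meet $\operatorname{supp}z$.
- If $p=0$, they are the cubes of one level $L$ that meet $\operatorname{supp}z$. Here $L$ is so large that none of them is heavy and each contains a single point of $\operatorname{supp}z$.

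For a leaf $S$ put $z_S=z1_S$, and let $z^\ell$ be the sum of the $z_S$ over the leaves of level at least $\ell$. A node $I$ of level $\ell$ is *active* if $z_I:=\varphi_Iz^\ell\ne0$. Let $V$ be the finite set of active nodes and leaves. For $v\in V$ of level $\ell_v$ we write $\rho_v,a_v,w_v$ for the quantities of that level.

With $P_{-1}=0$, define for active nodes and leaves of level $\ell$

$$u_I=(P_\ell-P_{\ell-1})z_I,\quad c_I=[z^\ell]_I,\qquad u_S=z_S-P_\ell z_S,\quad c_S=|z_S|_1 ,$$

and set

$$e_v=\rho_v^{\gamma/2}c_v,\qquad\hat w_v=\beta\min(a_v,c_v)^p\le w_v .$$

Telescoping and Lemma 3.1 give

$$z=\sum_{v\in V}u_v,\qquad|u_v|_1\lesssim c_v,\qquad|u_I|_0\lesssim1. \tag{3.2}$$

Since $Q_I$ meets boundedly many leaves of each level $j<\ell$,

$$|c_I-[z]_I|\lesssim\sum_{j<\ell}a_j\lesssim a_I. \tag{3.3}$$

The left side vanishes if $\ell=0$ or $p=0$.

Next we single out *marked* elements of $V$ and assign a point $t_v$ to each $v$.

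**Case $0<p<1$.** All elements are marked, and $t_v$ is any point of $\operatorname{supp}z_v$.

**Case $p=0$.** Call a nonempty set $G\subset\operatorname{supp}z$ *isolated* at level $\ell\in[0,L]$ if

$$\operatorname{diam}G\le\rho_\ell,\qquad\operatorname{dist}(G,\operatorname{supp}z\setminus G)\ge2\rho_\ell .$$

These levels form an interval. The active nodes at these levels with $\operatorname{supp}z_I\subset G$ form the *tube* of $G$. Sets isolated at the same level are equal or disjoint, so different tubes are disjoint. On each level of a tube the $z_I$ sum to $z1_G$. Hence the sum of the $u_I$ over the levels $\ell'\le\ell\le\ell''$ of a tube is

$$(P_{\ell''}-P_{\ell'-1})(z1_G),\quad\text{which has }\lesssim1\text{ nonzero entries.} \tag{3.4}$$

The *top* of a tube consists of its nodes of the coarsest level. We mark the leaves, the nodes in no tube, and the tops. All nodes in the tube of $G$ receive the same point $t_v\in G$. For the other elements $t_v$ is any point of $\operatorname{supp}z_v$.

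In both cases a ball of radius $R\ge\rho_\ell$ contains $t_v$ for $\lesssim(R/\rho_\ell)^d$ elements $v$ of level $\ell$.

**Lemma 3.3.** *We have*

$$\sum_{v\text{ marked},\ \ell_v\ge1}w_v+\sum_{v\text{ marked}}\hat w_v\lesssim\beta|z|_p^p,\qquad\sum_{v\in V}e_v^2\lesssim\Phi(z).$$

*Proof.* At level $0$, $c_v$ is at most the $\ell^1$ norm of $z$ on the cube of $v$, and these cubes have bounded overlap. So the $\hat w_v$ of level $0$ sum to $\lesssim\beta|z|_p^p$. For the first estimate it remains to bound the first sum.

Let $p>0$. If $\ell_v\ge1$, then $\operatorname{supp}z_v$ meets a heavy cube of level $\ell_v-1$, and each heavy cube arises from boundedly many $v$. A heavy cube $S$ of level $\ell$ satisfies $\sum_{t\in S}\min(|z_t|,a_\ell)\ge a_\ell$. Therefore

$$\sum_{S\text{ heavy}}a_S^p\le\sum_t\sum_{\ell\ge0}a_\ell^{p-1}\min(|z_t|,a_\ell)\lesssim\sum_t|z_t|^p,$$

because for $0<p<1$ the inner sum consists of two geometric series.

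Let $p=0$. There are $|z|_0$ leaves, and we must show that there are $\lesssim|z|_0$ marked nodes of levels $\ell\ge1$. Let $I$ be one of them and $t\in\operatorname{supp}z_I$. There is $t'\in\operatorname{supp}z$ with $\rho_\ell/2<|t-t'|<5\rho_\ell$. Otherwise $B(t,\rho_\ell/2)\cap\operatorname{supp}z$ would be isolated at the levels $\ell$ and $\ell-1$, and $I$ would be unmarked.

Choose nested sets $\mathcal N_{-2}\subset\mathcal N_{-1}\subset\cdots$, where $\mathcal N_j$ is a maximal $2^{-j}$-separated subset of $\operatorname{supp}z$. The points of $\mathcal N_{\ell+3}$ nearest to $t$ and to $t'$ are distinct and less than $8\rho_\ell$ apart. Hence one of them lies in $\mathcal N_{\ell+3}\setminus\mathcal N_{\ell-3}$, and we charge $I$ to it. Each point is charged from at most six levels, and boundedly often from each.

For the second estimate, leaves satisfy $e_S^2\le\beta c_S^p\le\beta|z_S|_p^p$ by (3.1). Nodes satisfy $e_I^2\lesssim\rho_I^\gamma[z]_I^2+w_I$ by (3.3), where the last term is needed only if $p>0$ and $\ell_I\ge1$. Now use Lemma 3.2 and the first estimate. □

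### 3.3 Almost orthogonality

A *molecule* for $v\in V$ is a vector supported in $B(t_v,9\rho_v)$ which annihilates $\Pi$ if $\ell_v\ge1$. By Lemma 3.1, $u_v$ is a molecule. The definitions and the lemma of this subsection apply to any family $(u_v)$ of molecules.

Let $\nu_v$ be the measure $\delta_{t_v}+|u_v|/|u_v|_1$, where the second term is omitted if $u_v=0$. For $\rho_v\le\rho_{v'}$ put

$$\omega_0(v,v')=\Big(\frac{\rho_v}{\rho_{v'}}\Big)^{\gamma/2}\int\Big(1+\frac{|t-t_v|}{\rho_v}\Big)^{-d-2}d\nu_{v'}(t),$$

and put $\omega_0(v,v')=0$ otherwise. Set

$$\omega(v,v')=\omega_0(v,v')+\omega_0(v',v),\qquad\Delta(v,v')=\frac{\rho_v+\rho_{v'}+|t_v-t_{v'}|}{\min(\rho_v,\rho_{v'})},\qquad\mu=\min\Big(1,\frac{\gamma-\gamma'}4\Big).$$

**Lemma 3.4.** *The following estimates hold.*

*(a) $|(Au_v,Au_{v'})|\lesssim\omega(v,v')\,(\rho_v\rho_{v'})^{\gamma/2}|u_v|_1|u_{v'}|_1$.*

*(b) $\sum_{v'}\omega(v,v')\,\Delta(v,v')^\mu\big(1+\sqrt{w_{v'}/w_v}\big)\lesssim1$ for every $v$.*

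*(c) For disjoint sets $W\subset V$ we have $\sum_W\|A\sum_{v\in W}u_v\|^2\lesssim\sum_v\rho_v^\gamma|u_v|_1^2$.*

*Proof.* For $t\in X$, (H3) yields

$$|(Au_v,A_t)|\lesssim|u_v|_1\,\rho_v^\gamma(1+|t-t_v|/\rho_v)^{-d-2}.$$

Here we use the vanishing moments if $9\rho_v\le1$, and the pointwise bound on $K$ otherwise. Summation against the coarser molecule gives (a).

For (b) we show that for each level $\ell$

$$\sum_{\ell_{v'}=\ell}\omega(v,v')\Big(1+\frac{|t_v-t_{v'}|}{\max(\rho_v,\rho_\ell)}\Big)\lesssim2^{-\gamma|\ell-\ell_v|/2}. \tag{3.5}$$

The factor in parentheses is absorbed by lowering the exponent $d+2$ in $\omega_0$ to $d+1$. For the terms $\omega_0(v',v)$ we then use $\sum_{v'}(1+|t-t_{v'}|/\rho_\ell)^{-d-1}\lesssim1$, uniformly in $t$. For the terms $\omega_0(v,v')$ the integrand is $\lesssim(1+|t_v-t_{v'}|/\rho_\ell)^{-d-1}$, and the same bound applies. This proves (3.5). Since $\mu\le1$ and $\mu+\gamma'/2<\gamma/2$, summation over $\ell$ gives (b).

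Finally, (c) follows from (a), (b) and Schur's test. □

## 4 Proof of the Splitting Theorem

We keep the notation of Section 3, with $\omega$ formed from the molecules in (3.2).

### 4.1 A reverse Hölder estimate

If nothing is gained by splitting off a sparse vector, then the quantities $e_v^2$ cannot concentrate where they are much larger than $w_v$.

**Lemma 4.1.** *There is $\theta>0$ with the following property. Let $r$ be at least a sufficiently large constant, let $\tau\ge0$, and suppose that*

$$\Phi(\zeta)+\Phi(z-\zeta)>\Phi(z)-w_0-\tau\quad\text{whenever } |\zeta|_0\le r. \tag{4.1}$$

*If $u_I\ne0$ for at most $M$ nodes, then*

$$F(\lambda):=\sum_v(e_v^2-\lambda w_v)_+\lesssim\lambda^{-\theta}\Phi(z)+M\tau\qquad\text{for all }\lambda\ge1.$$

*Proof.* Let $u_I\ne0$. Define $a\ge a_I$ by $\rho_I^\gamma a^2=w_I+\tau$ and take $\zeta=\pm a\,u_I/|u_I|_1$. By (3.1), (3.2) and Lemma 3.4 we have $\Phi(\zeta)\lesssim w_I+\tau$. Since $\Phi(z-\zeta)\le\Phi(z)+\Phi(\zeta)-(A\zeta,Az)$, condition (4.1) gives $|(A\zeta,Az)|\lesssim w_I+\tau$. Hence

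$$|(Au_I,Az)|\lesssim e_I\sqrt{w_I+\tau}. \tag{4.2}$$

For $\lambda\ge1$ let $U=\{v:e_v^2>\lambda w_v\}$. This set contains no leaves. Put

$$E=\sum_{I\in U}e_I^2,\qquad w(U)=\sum_{I\in U}w_I,\qquad y=\sum_{I\in U}u_I .$$

From (4.2) and Lemma 3.4 (a), (b) we obtain

$$\|Ay\|^2=(Ay,Az)-\sum_{I\in U,\ v\notin U}(Au_I,Au_v)\lesssim\sqrt{E\,(\lambda w(U)+M\tau)}. \tag{4.3}$$

For $v\notin U$ we have $|u_v|_1\lesssim\sqrt\lambda\,a_v$. Let $I$ have level $\ell$. On each level $j\le\ell$, boundedly many molecules meet $Q_I$. On a level $j>\ell$ there are $\lesssim2^{(j-\ell)d}$ of them, and Taylor's formula gives $[u_v]_I\lesssim2^{-(j-\ell)q}|u_v|_1$. Since $q>d+\gamma$,

$$[z-y]_I\lesssim\sqrt\lambda\Big(\sum_{j\le\ell}a_j+\sum_{j>\ell}2^{(j-\ell)(d-q)}a_j\Big)\lesssim\sqrt\lambda\,a_\ell .$$

Together with (3.3) this shows $e_I^2\lesssim\rho_I^\gamma[y]_I^2+\lambda w_I$. Lemma 3.2 now gives $E\lesssim\|Ay\|^2+\lambda w(U)$. By (4.3) and Young's inequality,

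$$E\le C_1(\lambda w(U)+M\tau).$$

The function $F$ is continuous and piecewise linear, with $F(\lambda)\le E$ and $F'(\lambda)=-w(U)$ almost everywhere. For $\theta=1/C_1$ the function $\lambda^\theta(F(\lambda)-C_1M\tau)$ is therefore nonincreasing on $[1,\infty)$. Since $F(1)\lesssim\Phi(z)$ by Lemma 3.3, the proof is complete. □

### 4.2 A partition with a small boundary

For a partition of $V$ into classes let

$$\chi_v=\sum_{v'\text{ not in the class of }v}\omega(v,v')\sqrt{w_{v'}/w_v}.$$

By Lemma 3.4 (b), $\chi_v\lesssim1$.

**Lemma 4.2.** *Let $\alpha_1=\mu/(2s+\mu)$. For every integer $n$ above a constant there is a partition of $V$ such that*

*(a) each class contains $\lesssim n$ marked elements and meets $\lesssim n$ tubes, each in an interval of complete levels;*

*(b) $\sum_v\chi_v\hat w_v\lesssim n^{-\alpha_1}\beta|z|_p^p$.*

*Proof.* (i) *Construction.* Define the boxes

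$$T(o,R)=\{v\in V:\ |t_v-o|\le R,\ \rho_v\le R\}.$$

Let $Y_1$ be the set of marked elements. As long as $Y_j$ has at least $n$ elements, let $R_j\in2^{\mathbb Z}$ be minimal such that some box $T(o_j,R_j)$ contains at least $n$ of them. Then set $Y_{j+1}=Y_j\setminus T(o_j,R_j)$.

Any box of radius $3R_j$ contains $\lesssim n$ elements of $Y_j$. Indeed, apart from boundedly many elements it is covered by boundedly many boxes of radius $R_j/2$. Since each step removes at least $n$ elements, it follows that

$$\#\{j:\ R_j=R,\ |o_j-t|\le2R\}\lesssim1\quad\text{for all } t \text{ and } R. \tag{4.4}$$

Choose $\eta$ uniformly in $[1,2)$ and put $T_j=T(o_j,\eta R_j)$. Note that $\rho_v\le\eta R_j$ is equivalent to $\rho_v\le R_j$. The classes are $W_j=T_j\setminus\bigcup_{i<j}T_i$ and the remainder $W_\infty$.

(ii) *Proof of (a).* The marked elements of $W_j$ lie in $Y_j\cap T_j$, so there are $\lesssim n$ of them. The class $W_\infty$ has fewer than $n$.

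A box $T_j$ contains either no node of a given tube or exactly those with $\rho_v\le R_j$. Thus classes meet tubes in intervals of complete levels. If a tube meets $W_j$, its top lies in no earlier box. So either its top lies in $W_j$, or it has a node in $T_j$ with $\rho_v=R_j$, and the latter holds for boundedly many tubes. If a tube meets $W_\infty$, its top lies in $W_\infty$.

(iii) *The expected boundary.* Define

$$\pi(v,v')=\omega(v,v')\Big(\hat w_v\sqrt{w_{v'}/w_v}+\hat w_{v'}\sqrt{w_v/w_{v'}}\Big),\qquad L_v=\sum_{v'}\pi(v,v')\Delta(v,v')^\mu .$$

Since $\pi\le2\omega\sqrt{w_vw_{v'}}$, Lemma 3.4 (b) gives $L_v\lesssim w_v$. By symmetry it also gives $\sum_vL_v\lesssim\sum_v\hat w_v$. Using the first bound for $p=0$ and the second for $p>0$, we get from Lemma 3.3

$$\sum_{v\text{ marked}}L_v\lesssim\beta|z|_p^p. \tag{4.5}$$

The sum in (b) is the sum of $\pi(v,v')$ over the unordered pairs in different classes. For such a pair some $T_j$ contains exactly one element. The event $\{v\in T_j,\ v'\notin T_j\}$ requires that $v$ lie in

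$$T_j^+=\{v:\ |t_v-o_j|\le2R_j,\ \rho_v\le R_j\}.$$

Its probability is at most

$$\min\Big(1,\frac{\rho_{v'}+|t_v-t_{v'}|}{R_j}\Big)\le\Big(\frac{\Delta(v,v')\rho_v}{R_j}\Big)^\mu .$$

Consequently

$$\mathbb E\sum_v\chi_v\hat w_v\le\sum_j\sum_{v\in T_j^+}L_v(\rho_v/R_j)^\mu. \tag{4.6}$$

(iv) *Proof of (b).* Let $\delta\le1/2$ be a power of two comparable to $n^{-1/(2s+\mu)}$. Call $v$ *deep* for $j$ if $\rho_v\le\delta R_j$. By (4.4) and (4.5), the deep marked elements contribute $\lesssim\delta^\mu\beta|z|_p^p$ to (4.6). The same holds for the tubes with deep top, since the sum over such a tube is $\lesssim\beta(\rho_{\rm top}/R_j)^\mu$.

For each $j$ there remain the $\lesssim\delta^{-d}$ elements of $T_j^+$ that are not deep, and the deep parts of the tubes passing through them. Their contribution is

$$\lesssim\delta^{-d}w_0(\delta R_j)^{-\gamma'}\le\delta^{-2s}w_0R_j^{-\gamma'},$$

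and it vanishes unless $\delta R_j<1$. In that case $T(o_j,R_j)$ has $\lesssim\delta^{-d}=o(n)$ elements of level $0$. For large $n$, therefore, at least $n/2$ elements of $Y_j\setminus Y_{j+1}$ have level at least $1$. Each of them satisfies $w_v\ge w_0R_j^{-\gamma'}$. By Lemma 3.3 the sum of $w_0R_j^{-\gamma'}$ over these $j$ is $\lesssim\beta|z|_p^p/n$.

Altogether (4.6) is $\lesssim(\delta^\mu+\delta^{-2s}/n)\beta|z|_p^p$. Hence some value of $\eta$ satisfies (b). □

### 4.3 Proof of Theorem 2.1

(i) *Reduction to (4.1).* Denote the given vector by $\bar z$. If $X$ is infinite, put $\tau=0$.

If $X$ has $N$ points, then $P_\ell\ne P_{\ell-1}$ for only $\lesssim N$ levels. To see this, fix $t\in X$ and apply (H1) to a coordinate function vanishing at $t$. For each $\rho_\ell>\kappa h$ it yields a point $t'\in X$ with $\rho_\ell/\kappa\le|t-t'|\le\rho_\ell$, and each $t'$ serves boundedly many levels. So there is $M\lesssim N^2$ which bounds the number of nodes with $u_I\ne0$, for every $z$. In this case put $\tau=\Phi(\bar z)/(rM)$.

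Start with $z=\bar z$. As long as some $\zeta$ violates (4.1), make it a piece and replace $z$ by $z-\zeta$. The sum of $\Phi$ over the pieces and the remainder decreases each time by at least $w_0+\tau$. The process therefore stops, and for finite $X$ it takes at most $rM$ steps. It remains to split the final $z$. It satisfies (4.1) and $\Phi(z)\le\Phi(\bar z)$, and we may assume $z\ne0$.

(ii) *Splitting into classes.* Take the partition of Lemma 4.2 and put $z_W=\sum_{v\in W}u_v$. By Lemma 3.4 (a) and the weighted arithmetic-geometric mean inequality,

$$\sum_W\|Az_W\|^2-\|Az\|^2\lesssim\sum_v\chi_ve_v^2. \tag{4.7}$$

To estimate the penalty, let $I$ be an active node of level $\ell$, and let $v$ be an active node of level $\ell+1$ or a leaf of level $\ell$. Put $f_{I,v}=P_\ell(\varphi_Iz_v)$. The vectors $z_v$ for these $v$ sum to $z^\ell$. Hence $\sum_vf_{I,v}=P_\ell z_I$ and $\sum_If_{I,v}=P_\ell z_v$, so that

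$$z_W=\sum_{S\in W}z_S+\sum_{I,v}\big(1_W(I)-1_W(v)\big)f_{I,v}. \tag{4.8}$$

The second sum consists of the auxiliary sources. Lemma 3.1 gives $|f_{I,v}|_p^p\lesssim c_v^p$, and for each $v$ only boundedly many $f_{I,v}$ are nonzero. If $f_{I,v}\ne0$, then $|t_I-t_v|\lesssim\rho_v$, and so $\omega(I,v)\gtrsim1$. If in addition $I$ and $v$ lie in different classes, then $\chi_v\gtrsim1$. The auxiliary sources of all classes thus have total penalty $\lesssim\sum_v\chi_v\beta c_v^p$.

By (3.1), for $\lambda\ge1$ we have

$$e_v^2+\beta c_v^p\le2\lambda\hat w_v+2(e_v^2-\lambda w_v)_+ .$$

Lemmas 4.1 and 4.2 with $\lambda=n^{\alpha_1/2}$ now bound both errors:

$$\mathcal E:=\sum_v\chi_v(e_v^2+\beta c_v^p)\lesssim\big(n^{-\alpha_1/2}+n^{-\theta\alpha_1/2}+r^{-1}\big)\Phi(\bar z). \tag{4.9}$$

(iii) *Leaves with many entries.* For $p=0$ this step is void. Order the entries of each $z_S$ by decreasing modulus and divide them into consecutive groups $z_{S,0},z_{S,1},\dots$ of $n$ entries, the last one possibly shorter. For $i\ge1$ we have $|z_{S,i}|_1^p\le n^{p-1}|z_{S,i-1}|_p^p$. Hence

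$$\mathcal B:=\beta\sum_S\sum_{i\ge1}|z_{S,i}|_1^p\le n^{p-1}\Phi(z). \tag{4.10}$$

Let $u_{S,i}=z_{S,i}-P_{\ell_S}z_{S,i}$. Our pieces are the $u_{S,i}$ with $i\ge1$ and the vectors

$$z_W'=z_W-\sum_{S\in W}\sum_{i\ge1}u_{S,i}=\sum_{I\in W}u_I+\sum_{S\in W}u_{S,0}.$$

They sum to $z$. By Lemma 4.2 (a), (3.2) and (3.4), each has at most $C_2n^2$ nonzero entries.

Both $u_{S,i}$ and $\sum_{i\ge1}u_{S,i}$ are molecules for $S$. Since leaves are not heavy, Lemma 3.4 (c) and (3.1) give

$$\sum_S\sum_{i\ge1}\|Au_{S,i}\|^2+\sum_W\|A(z_W-z_W')\|^2\lesssim\mathcal B .$$

Moreover $\sum_W\|Az_W\|^2\lesssim\Phi(z)$ by Lemmas 3.3 and 3.4. Together with (4.7), the sum of $\|A\zeta\|^2$ over the pieces is at most

$$\|Az\|^2+C\big(\mathcal E+\sqrt{\mathcal B\,\Phi(z)}\big).$$

By (4.8), the pieces are made up of three kinds of terms: the groups $z_{S,i}$, each occurring once; the vectors $\pm P_{\ell_S}z_{S,i}$ with $i\ge1$; and the auxiliary sources. Their total penalty is therefore at most $\beta|z|_p^p+C(\mathcal B+\mathcal E)$.

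(iv) *Conclusion.* Choose $n=\lfloor\sqrt{r/C_2}\rfloor$. The asserted estimate follows from (i), (iii), (4.9) and (4.10). If $X$ is finite, step (iii) produces at most $M+2N$ nonzero pieces, so that $m\lesssim rN^2$. □

## 5 Monotone Block Algorithm

Let $X$ have $N$ points and let $0<\varepsilon<1$. Choose the least integer $r\ge r_0$ with $C_0r^{-\alpha}\le\varepsilon/16$, and put $\eta=\varepsilon/(16C_0rN^2)$.

**Block Descent Method**

1. Set $x=0$.
2. Find $\zeta$ with $|\zeta|_0\le r$ and $J(x+\zeta)\le\min_{|\zeta'|_0\le r}J(x+\zeta')+\eta J(x)$.
3. If $J(x+\zeta)<(1-\eta)J(x)$, replace $x$ by $x+\zeta$ and return to Step 2. Otherwise stop.

We count arithmetic operations, comparisons and evaluations of real powers, with $A^*A$, $A^*b$ and $\|b\|$ given.

**Theorem 5.1.** *Assume (H1)–(H3) and $0\le p<1$. The method stops at a point with $J(x)\le(1+\varepsilon)\min J$. It can be carried out with at most*

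$$(2N/\varepsilon)^{C\varepsilon^{-1/\alpha}}\log\big(2+\|b\|^2\beta^{-2/(2-p)}\big)$$

*operations.*

*Proof.* By (H2), $J$ is coercive. It is lower semicontinuous, so it attains its minimum $J^*$. At termination no change of $r$ coordinates lowers $J$ by more than $2\eta J(x)$. Lemma 2.1 and Theorem 2.1, with its bound on $m$, give

$$J(x)\le J^*+\frac\varepsilon8\big(J(x)+J^*\big)+\frac\varepsilon8J(x).$$

Hence $J(x)\le(1+\varepsilon)J^*$.

For $p>0$, each nonzero entry of a global minimizer has modulus at least $(2\beta(1-p)/\|A_t\|^2)^{1/(2-p)}$, see [IK, Corollary 2.1]. Since $\|A_t\|^2\le\kappa$, either $J^*=J(0)$ or $J^*\gtrsim w_0$. For $p=0$ this alternative is clear. The number of iterations is therefore $\lesssim\eta^{-1}\log(2+\|b\|^2/w_0)$.

For Step 2, run through all sets $T$ of $\min(r,N)$ locations and all integers $0\le k_t\le\lceil r/\eta\rceil$, $t\in T$. For each choice minimize $\|Ax'-b\|$ subject to

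$$x'=x\ \text{ outside } T,\qquad\beta|x_t'|^p\le k_t\,\eta J(x)/r\ \text{ for } t\in T .$$

This is a strictly convex quadratic problem with interval constraints. It is solved by inspecting at most $3^r$ faces. An optimal block change has $\beta|x_t'|^p\le J(x)$ on $T$. Rounding these values up shows that the best candidate is within $\eta J(x)$ of it. Step 2 thus takes $(2rN/\varepsilon)^{O(r)}$ operations, and $r\lesssim\varepsilon^{-1/\alpha}$. □

The exponent $\alpha$ provided by our proof is small, and we do not determine its best value. Theorem 5.1 establishes polynomial complexity for fixed $\varepsilon$ and makes no claim of practical efficiency.

## 6 Examples

Let $\Omega$ be $\mathbb R^d$ or a bounded Lipschitz domain. Then $X=\Omega$ and $X=\Omega\cap h\mathbb Z^d$ satisfy (H1) with $\kappa$ independent of $h$. Indeed, $\Omega\cap B(t,\rho)$ contains a cube of side comparable to $\rho$. If $\rho/h$ is large, this cube contains a tensor grid in $X$ with $q$ points per direction and spacing comparable to $\rho$.

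### 6.1 Mildly ill-posed deconvolution

Let $A_t=g(\cdot-t)\in L^2(\mathbb R^d)$ and $\sigma=|\hat g|^2$, so that $\|Az\|^2=(2\pi)^{-d}\int\sigma|\hat z|^2$.

**Proposition 6.1.** *Let $s>d/2$. Suppose that $\sigma(\xi)\ge c(1+|\xi|)^{-2s}$ with $c>0$, and that for every $j\ge0$ the derivatives of $\sigma$ of order $j$ are $O((1+|\xi|)^{-2s-j})$. Then (H2) and (H3) hold for every $X$, with $\kappa$ independent of $X$.*

*Proof.* (H2) is immediate. We have $K(t,t')=k(t-t')$ with $\hat k=\sigma$. A smooth dyadic partition in frequency and integration by parts give $k=\sum_{j\ge0}k_j$ with

$$|D^ik_j(t)|\le C\,2^{j(i-\gamma)}(1+2^j|t|)^{-d-2},\qquad0\le i\le q .$$

This implies the first bound in (H3). Put $\Theta=\rho^\gamma(1+|t-t'|/\rho)^{-d-2}$. If $2^j\rho\ge1$, then $|k_j(\cdot-t')|\le C(2^j\rho)^{-\gamma}\Theta$ on $B(t,\rho)$. If $2^j\rho<1$, then $k_j(\cdot-t')$ differs there from its Taylor polynomial by at most $C(2^j\rho)^{q-\gamma-d-2}\Theta$. Both series are geometric, since $q>\gamma+d+2$. □

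This covers the Bessel potentials $A=(1-\Delta)^{-s/2}$ of any real order $s>d/2$, whose Gram kernels are the Matérn kernels. Theorem 2.2 applies to them uniformly on all grids and on the continuum.

### 6.2 Point sources in an elliptic equation

Let $D\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain with $\bar\Omega\subset D$. Let $Az\in L^2(D)$ solve $-\Delta y=z$ with zero boundary values, and take $s=2$.

For a cutoff $\psi\in C_c^\infty(D)$ equal to one on $\Omega$ we have $\langle z,f\rangle=(Az,-\Delta(\psi f))$, which gives (H2).

On $D\times D$ the kernel $K(t,t')$ differs by a smooth function from the fundamental solution $\Gamma(t-t')$ of $\Delta^2$. Up to a quadratic polynomial we have $\Gamma=\rho^\gamma\Gamma(\cdot/\rho)$, which gives the required approximation for $|t-t'|\le2\rho$. For $|t-t'|>2\rho$ it follows from Taylor's formula and $|D^q\Gamma(t)|\le C|t|^{\gamma-q}$. The smooth part has Taylor error $O(\rho^q)$, which suffices because $\Omega$ is bounded. Thus (H3) holds.

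### 6.3 Severely ill-posed deconvolution

We return to the setting of Section 6.1 and show that the finite order of smoothing cannot be dispensed with.

**Theorem 6.1.** *Let $\sigma$ be continuous and positive, and let it decay faster than every power of $|\xi|$. For all $0\le p<1$, $r\ge1$ and $C_*>0$ there are $n\in\mathbb N$, $b$ and $\beta>0$ with the following property. For every $X$ with $n^{-1}\mathbb Z^d\subset X\subset\mathbb R^d$, the point $0$ is an $r$-block minimizer and $J(0)>C_*\inf J$.*

*Proof.* In this proof constants may depend on $d,p,r,\sigma$.

(i) We use the Turán–Nazarov inequality [N]. If $f$ is a linear combination of $r$ functions $e^{i\lambda\xi}$ with real $\lambda$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|f|\le(C|I|/|E|)^{r-1}\sup_E|f|$$

with an absolute constant $C$. Take for $E$ the subset of $[-1,1]$ on which $|f|\le\|f\|_{L^2(-1,1)}$, which has measure at least one. Applying this in each variable, we obtain for $|\zeta|_0\le r$ and $m=d(r-1)$

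$$|\hat\zeta(\xi)|\lesssim(1+|\xi|)^m\|\hat\zeta\|_{L^2((-1,1)^d)}\lesssim(1+|\xi|)^m\|A\zeta\|. \tag{6.1}$$

(ii) Given $R\ge1$, let $\xi_0$ maximize $\sigma(\xi)(1+|\xi|)^{m+d+1}$ on $\{|\xi|\ge R\}$. Put $\sigma_0=\sigma(\xi_0)$ and $n=\lceil|\xi_0|\rceil$. Fix a nonzero $\psi\in C_c^\infty((-1,1)^d)$ with $|\psi|\le1$, and for large $L$ set

$$y=n^{-d}\sum_{t\in n^{-1}\mathbb Z^d}\psi(t/L)\cos(\xi_0\cdot t)\,\delta_t,\qquad b=Ay .$$

Then $|y|_p^p\lesssim(nL)^d$. By Poisson's formula,

$$\hat y(\xi)=\frac12\sum_{\xi'\in\Lambda}L^d\hat\psi(L(\xi-\xi')),\qquad\Lambda=\pm\xi_0+2\pi n\mathbb Z^d .$$

The two cosets are disjoint and lie in $\{|\xi|\ge R\}$. Substituting $\xi=\xi_0+\xi''/L$ and using Fatou's lemma, we find $\|b\|^2\gtrsim\sigma_0L^d$ for large $L$.

The periodization of $\sigma(\xi)(1+|\xi|)^m$ is bounded and continuous. Dominated convergence and the choice of $\xi_0$ therefore give

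$$\limsup_{L\to\infty}\int\sigma(\xi)(1+|\xi|)^m|\hat y(\xi)|\,d\xi\lesssim\sum_{\xi'\in\Lambda}\sigma(\xi')(1+|\xi'|)^m\lesssim\sigma_0n^{m+d+1}.$$

By (6.1), for large $L$ and all $|\zeta|_0\le r$,

$$|(b,A\zeta)|\le\delta\|A\zeta\|,\qquad\delta=C\sigma_0n^{m+d+1}.$$

(iii) Put $\beta=2\|g\|^p\delta^{2-p}$ and let $|\zeta|_0\le r$. If $\|A\zeta\|\ge2\delta$, then $(b,A\zeta)\le\frac12\|A\zeta\|^2$. Otherwise, since $\|A\zeta\|\le\|g\|\,|\zeta|_1$,

$$(b,A\zeta)\le2\delta^{2-p}\|A\zeta\|^p\le\beta|\zeta|_p^p .$$

In both cases $J(\zeta)\ge J(0)$, so $0$ is an $r$-block minimizer. On the other hand,

$$\frac{J(y)}{J(0)}=\frac{2\beta|y|_p^p}{\|b\|^2}\lesssim\sigma_0^{1-p}\,n^{2m+3d+2}.$$

Since $p<1$ and $\sigma$ decays faster than every power, the right side tends to zero as $R\to\infty$. □

Theorem 6.1 applies in particular to the identification of sparse initial data for the heat equation on $\mathbb R^d$ from the state at a fixed positive time. It concerns conditions of the form (1.2), and it does not exclude other methods for such problems.

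## References

[AG] A. Atamtürk and A. Gómez: Strong formulations for quadratic optimization with M-matrices and indicator variables, Math. Program. 170 (2018).

[AS] K. Axiotis and M. Sviridenko: Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).

[BE] A. Beck and Y. C. Eldar: Sparsity constrained nonlinear optimization: optimality conditions and algorithms, SIAM J. Optim. 23 (2013).

[BFGK] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz: Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103.

[BH] V. Bhattiprolu and S. Har-Peled: Separating a Voronoi diagram via local search, Proc. SoCG 2016.

[CF] E. J. Candès and C. Fernandez-Granda: Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014).

[CGWY] X. Chen, D. Ge, Z. Wang and Y. Ye: Complexity of unconstrained $L_2$-$L_p$ minimization, Math. Program. 143 (2014).

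[CKPS] X. Chen, D. M. Kane, E. Price and Z. Song: Fourier-sparse interpolation without a frequency gap, Proc. FOCS 2016.

[CKM] V. Cohen-Addad, P. N. Klein and C. Mathieu: Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics, SIAM J. Comput. 48 (2019).

[FL] A. Fannjiang and W. Liao: Coherence pattern-guided compressive sensing with unresolved grids, SIAM J. Imaging Sci. 5 (2012).

[FKT] D. Foster, H. Karloff and J. Thaler: Variable selection is hard, Proc. COLT 2015.

[FJ] M. Frazier and B. Jawerth: A discrete transform and decompositions of distribution spaces, J. Funct. Anal. 93 (1990).

[G] F. W. Gehring: The $L^p$-integrability of the partial derivatives of a quasiconformal mapping, Acta Math. 130 (1973).

[GHL] A. Gómez, S. Han and L. Lozano: Real-time solution of quadratic optimization problems with banded matrices and indicator variables, arXiv:2405.03051.

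[HaM] H. Harbrecht and M. Multerer: Samplets: construction and scattered data compression, J. Comput. Phys. 471 (2022).

[HM] H. Hazimeh and R. Mazumder: Fast best subset selection: coordinate descent and local combinatorial optimization algorithms, Oper. Res. 68 (2020).

[IK] K. Ito and K. Kunisch: A variational approach to sparsity optimization based on Lagrange multiplier theory, Inverse Problems 30 (2014), 015001.

[LMW] H. Lin, V. Mirrokni and D. P. Woodruff: The condition-number barrier in sparse least squares, arXiv:2608.02588.

[MR] N. H. Mustafa and S. Ray: Improved results on geometric hitting set problems, Discrete Comput. Geom. 44 (2010).

[N] F. L. Nazarov: Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994).

[R] P. Ressel: The Hornich–Hlawka inequality and Bernstein functions, J. Math. Inequal. 9 (2015).

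[YSZ] G. Yuan, L. Shen and W.-S. Zheng: A block decomposition algorithm for sparse optimization, Proc. KDD 2020.
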